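# THE EVALUATION COST OF A FAMILY OF HYBRID CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai introduced a three-parameter family of hybrid conjugate gradient methods and left open which parameters are best. We compare its members by the worst-case number of evaluations needed to reach $\|\nabla f\|\le\varepsilon$. The worst case is taken over functions of any dimension with a given Lipschitz constant for the gradient and a given bound on the diameter of the level set. The parameters are constant and satisfy Dai's descent condition. Strong Wolfe steps are computed by any deterministic safeguarded bracketing search that reads only function values and directional derivatives and returns its first acceptable trial. In this setting the Hestenes–Stiefel/Dai–Yuan hybrid needs $O(\varepsilon^{-3}\log(1/\varepsilon))$ evaluations. Every other member has worst-case cost $\Theta(\varepsilon^{-4})$, although it takes only $O(\varepsilon^{-3})$ iterations. For the same searches, the lower bound also holds for the PRP, PRP+ and Hestenes–Stiefel methods.

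## 1. Introduction

We study the cost of finding an approximate stationary point of a smooth function $f:\mathbb R^n\to\mathbb R$ by a conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\psi_k=-g_k^Td_k$ and $\phi_k(\alpha)=f(x_k+\alpha d_k)$. The steplength is required to satisfy the strong Wolfe conditions

$$\phi_k(\alpha)\le\phi_k(0)-\delta\alpha\psi_k,\tag{1.2}$$

$$|\phi_k'(\alpha)|\le\sigma\psi_k.\tag{1.3}$$

Dai [3] proposed the family

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\tau\|g_k\|^2\}\}}{(\tau+\omega)g_k^Td_{k-1}+\mu\|g_{k-1}\|^2+(1-\mu)\psi_{k-1}}.\tag{1.4}$$

His results give descent and global convergence when

$$\tau\ge1,\qquad \mu\in[0,1],\qquad\omega\in[0,1-\mu],\qquad0<\delta<\sigma\le\frac1{4\tau}.\tag{1.5}$$

The member $(\tau,\mu,\omega)=(1,0,0)$ is the hybrid of the Hestenes–Stiefel and Dai–Yuan formulas studied in [4]. We call it the HS–DY method. Dai compared other members with it by counting function and gradient evaluations, obtained good results with $\tau=4$, and left the best choice of parameters open.

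Evaluation bounds are known for conjugate gradient methods whose restart tests control the angle between $d_k$ and $-g_k$; see Chan–Renous-Legoubin and Royer [2] and Neumaier, Kimiaei and Azmi [13]. For BFGS on strongly convex functions, Jin, Jiang and Mokhtari [9] bound the average number of trials in a Wolfe search. Fridovich-Keil and Recht [6] also count such trials under strong convexity. Without restart tests, the cosine of the angle can decay geometrically on a nonconvex function. This happens in the nonconvergence examples of Powell [15] and Diao [5]. Diao's path is almost straight, like the pieces of ours, but its level set is unbounded. We know of no earlier lower bound showing that the work inside the line searches raises the complexity exponent of a convergent conjugate gradient method.

In this paper we prove such a bound for (1.4). Let $\mathcal F(L,D)$ be the class of pairs $(f,x_1)$, in any dimension, for which $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$ and $\{x:f(x)\le f(x_1)\}$ has diameter at most $D$. Put

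$$R=LD/\varepsilon .$$

Under (1.5), and for each line search in the class defined in §2, the worst-case costs of reaching $\|g_k\|\le\varepsilon$ on $\mathcal F(L,D)$ are as follows.

| Member | Iterations | Evaluations |
|---|---|---|
| HS–DY | $O(R^3)$ | $O(R^3\log R)$ |
| any other | $\Theta(R^3)$ | $\Theta(R^4)$ |

Thus HS–DY is the unique best member by this measure. The upper bounds are derived in §3, mainly by making an argument of Gilbert and Nocedal [7] quantitative. The lower bound is the main result. Its directions and iterates are constructed in §4, and its objective function in §5. We use a resisting oracle in the sense of Nemirovski and Yudin [12] and then interpolate its answers. Interpolation of prescribed data was used for slow examples by Cartis, Gould and Toint [1], and in Whitney's form for counterexamples by Mascarenhas [11]. The last section discusses the restrictions.

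## 2. Bracketing line searches

A line search is a deterministic procedure that chooses trial steps $\alpha$ and receives $\phi_k(\alpha)$ and $\phi_k'(\alpha)$. Each trial counts as one evaluation. The procedure also knows $\phi_k(0)$ and $\phi_k'(0)$, and it may remember all these numbers from earlier iterations. It has no other access to $f$ or to the vectors in (1.1).

Fix an integer $q\ge1$. A *bracketing search* keeps an interval $(a,b)$, initially $(0,\infty)$, takes every trial in it, and obeys three rules.

**(B1)** A trial satisfying (1.2) and (1.3) is returned. Any other trial is rejected. It replaces $b$ if it violates (1.2) or has $\phi_k'(\alpha)>0$, and it replaces $a$ otherwise.

**(B2)** If $b<\infty$, then $q$ further rejected trials reduce $b-a$ by at least half. If $b=\infty$ and $a>0$, then the next trial is at most $2^qa$, and $q$ further rejected trials either make $b$ finite or at least double $a$.

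**(B3)** The first trial lies in $[2^{-q}\bar\alpha_k,\,2^q]$, where $\bar\alpha_1=1$ and $\bar\alpha_k=\min\{1,\alpha_{k-1},\alpha_{k-1}\psi_{k-1}/\psi_k\}$.

Doubling followed by bisection satisfies (B2) with $q=1$. Any interpolation formula may be used if it is safeguarded by occasional bisection, and there is no limit on how fast the bracket may shrink. Rule (B3) admits the unit first trial used in [3]. It also admits the warm starts $\alpha_{k-1}$ and $\alpha_{k-1}\psi_{k-1}/\psi_k$, capped by a maximum step.

Throughout, $c$ and $C$ denote positive constants that depend only on $\tau,\mu,\omega,\delta,\sigma,q$ and $L$. The same applies to constants in $O(\cdot)$. We write $u_k=d_k/\|d_k\|$.

## 3. Upper bounds

Assume (1.5), and put

$$r_k=\frac{\psi_k}{\|g_k\|^2},\qquad l_k=-\frac{g_k^Td_{k-1}}{\psi_{k-1}},\qquad\zeta_k=\beta_k\frac{\psi_{k-1}}{\psi_k}.$$

By [3, Theorem 3.1 and (4.5)–(4.7)], formula (1.4) is well defined, $0<r_k\le2$, and $\zeta_k=\xi_k\tau/\eta_k$, where

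$$\xi_k=\max\Big\{0,\min\Big\{\frac{g_k^Ty_{k-1}}{\tau\|g_k\|^2},1\Big\}\Big\},\qquad
\eta_k=1-\mu+\frac{\mu}{r_{k-1}}-[(1-\xi_k)\tau+\omega]l_k\ge\frac14 .$$

Also $1/r_k=1-l_k\zeta_k$ by (1.1), and $|l_k|\le\sigma$. Hence

$$0\le\zeta_k\le4\min\Big\{\tau,\frac{\|y_{k-1}\|}{\|g_k\|}\Big\},\qquad\frac12\le r_k\le2.\tag{3.1}$$

For HS–DY we have $\eta_k=1-(1-\xi_k)l_k\ge\xi_k$, so $\zeta_k\le1$.

**Theorem 3.1.** *Assume (1.5), $(f,x_1)\in\mathcal F(L,D)$ and $R\ge2$. With any bracketing search, the method (1.1), (1.4) reaches $\|g_k\|\le\varepsilon$ within $CR^3$ iterations and $CR^4$ evaluations. The HS–DY method needs at most $CR^3\log R$ evaluations.*

*Proof.* The level set contains a minimizer. Therefore $\|g_k\|\le LD$ and $f(x_1)-\min f\le LD^2/2$. Suppose that $\|g_k\|>\varepsilon$ for $k\le N$. In this proof let

$$w_k=\frac{\psi_k}{\varepsilon\|d_k\|},\qquad t_k=\frac{L\|s_k\|}{\varepsilon}.$$

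Then $w_1>1$ and $w_k\le R$. Set $w_0=1$.

*The cost of one search.* By (3.1), $\varepsilon/2\le\|d_k\|\le2\varepsilon R^2/w_k$. Steps satisfying (1.2) are therefore at most $D/\|d_k\|\le2R/L$. Steps satisfying (1.3) are at least

$$\frac{(1-\sigma)\psi_k}{L\|d_k\|^2}\ge\frac{cw_k^2}{R^2}.$$

Since $\psi_{k-1}/\psi_k\ge1/(4R^2)$, the first trial is at least $cw_{k-1}^2/R^4$. The first finite value of $b$ is at most $CR$.

The left end of a bracket satisfies (1.2) and $\phi_k'(a)<-\sigma\psi_k$. If $b$ is finite, (B1) and the mean value theorem give a point of $(a,b]$ at which $\phi_k'>-\delta\psi_k$. Thus

$$b-a\ge\frac{(\sigma-\delta)\psi_k}{L\|d_k\|^2}\ge\frac{cw_k^2}{R^2}.$$

By (B2), the search ends after at most

$$C\log\frac{R}{\min\{1,w_{k-1},w_k\}}\tag{3.2}$$

trials.

*The number of iterations.* The Wolfe conditions give

$$t_k\ge\tfrac34w_k,\qquad\sum_{k\le N}w_kt_k\le\frac{R^2}{2\delta}.\tag{3.3}$$

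For $k<N$, relations (1.1), (3.1) and (3.3) yield

$$\frac1{w_{k+1}}\le2+\frac{\zeta_{k+1}}{w_k}\le2+\frac{4t_k}{w_k}\le\frac{7t_k}{w_k}.\tag{3.4}$$

Hence $2w_k\le w_k^2/w_{k+1}+w_{k+1}\le7w_kt_k+w_{k+1}$. Summing over $k<N$ gives $\sum_{k\le N}w_k\le CR^2$.

Because $\beta_k\ge0$, we have $\|u_k-u_{k-1}\|\le2\|g_k\|/\|d_k\|\le4w_k$, as in [7]. If $\sum_{i<k\le j}w_k\le1/8$, it follows that $u_i^Tu_k\ge1/2$ for $i\le k\le j$. Since $\|x_{j+1}-x_i\|\le D$, we obtain

$$\sum_{i<k\le j}w_k\le\frac18\quad\Longrightarrow\quad\sum_{k=i}^jt_k\le2R\qquad(i\le j\le N).\tag{3.5}$$

A greedy partition divides $\{1,\dots,N\}$ into at most $1+8\sum w_k$ such stretches. So $\sum_{k\le N}t_k\le CR^3$. By (3.4),

$$\frac1R\le\frac{w_1}{w_N}\le\prod_{k<N}7t_k\le\exp\Big(7\sum_{k<N}t_k-(N-1)\Big),$$

and therefore $N\le CR^3$.

*Lower bounds on $w_k$.* Given $k\le N$, take the smallest $i\ge1$ with $\sum_{i<j\le k}w_j\le1/8$. Then $\sum_{j=i}^kw_j>1/8$, by minimality if $i>1$ and by $w_1>1$ otherwise. For $i\le j\le k$, relations (3.4), (3.5) and $7t\le\frac12e^{14t}$ give $w_j\le2^{j-k}e^{28R}w_k$. Summing over $j$, we find

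$$w_k\ge e^{-28R}/16 .$$

So (3.2) is at most $CR$. For HS–DY, the first inequality of (3.4) and $\zeta_k\le1$ give $1/w_k\le2k\le CR^3$. In that case (3.2) is at most $C\log R$. ∎

## 4. Directions and iterates of the example

From now on $(\tau,\mu,\omega)\ne(1,0,0)$. The example has $m^2$ blocks of $m$ iterations, where $m$ is large. Within a block, $\|d_k\|$ grows geometrically while $\psi_k$ stays equal to one after the first step. Moreover, $\|d_k\|$ can be varied without changing $\psi_k$. This will allow us to answer all the trials of a search first, and to decide afterwards where the trial points lie.

Let $\kappa>0$ be a small constant, and put

$$\rho=1+\kappa,\qquad\lambda=\begin{cases}0,&\tau>1,\\ 8\kappa/(\mu+\omega),&\tau=1.\end{cases}$$

Note that $\lambda\tau=\lambda$. We take $\kappa$ small enough that $\lambda\le\sigma$. Let $e_1,\dots,e_{m+1}$ be the standard basis of $\mathbb R^{m+1}$, and let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$.

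We describe one block, with $d_k$ defined by (1.1). Start with

$$g_1=-\tfrac12e_1,\qquad g_2=-\tfrac\lambda2e_1-A_2e_2,\qquad\zeta_2=\frac{1-\lambda/4}{1-\omega\lambda},\qquad\beta_2=4\zeta_2,$$

where $A_2>0$ is determined by $\|g_2\|^2=1-\lambda\zeta_2$. For $3\le k\le m$, choose any

$$\beta_k=\zeta_k\in[1+\kappa/2,\,1+2\kappa].\tag{4.1}$$

For $3\le k\le m+1$, set

$$g_k=-A_ke_k-B_ke_{k-1}-\gamma_k\frac{d_{k-2}}{\|d_{k-2}\|^2},\qquad\gamma_k=\frac{\lambda-\pi_k}{\beta_{k-1}}.\tag{4.2}$$

Here $B_k$ and $A_k>0$ are determined by $g_k^Tg_{k-1}=\pi_k$ and by the prescriptions

$$\begin{aligned}
&\pi_k=1-\beta_k+\lambda\beta_k(\omega+\mu\zeta_{k-1}),&&\|g_k\|^2=1-\lambda\beta_k&&(k\le m),\\
&\pi_{m+1}=\tfrac14,&&\|g_{m+1}\|^2=\tfrac14 .
\end{aligned}$$

Finally, define reference lengths by

$$\Lambda_1=\|d_1\|,\qquad\Lambda_2=\|d_2\|,\qquad\Lambda_k^2=\rho^2\Lambda_{k-1}^2+1+\lambda\rho\quad(k\ge3).$$

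They satisfy $c\rho^k\le\Lambda_k\le C\rho^k$ and do not depend on the choices (4.1). Put $z_k=\|d_k\|/\Lambda_k$ and $Z=[1,1+\kappa/4]$.

**Lemma 4.1.** *If $\kappa$ is sufficiently small, independently of $m\ge3$, the block is well defined and has the following properties.*

*(i) We have $g_k\in E_k$, $\frac12\le\|g_k\|\le1$ and $A_{m+1}\ge\frac13$. Moreover $\psi_1=\frac14$, $\psi_k=1$ for $2\le k\le m$, and $g_{k+1}^Td_k=-\lambda\psi_k$ for $k\le m$. Formula (1.4) returns the chosen $\beta_2,\dots,\beta_m$, and it returns $\beta_{m+1}=0$.*

*(ii) We have $e_1^Tu_k\ge c$ for $1\le k\le m$, and $e_2^Tu_k\ge c$ for $2\le k\le m$.*

*(iii) If $3\le k\le m$ and $z_{k-1}\in Z$, then every value $z_k\in Z$ is attained by some choice (4.1).*

*Proof.* (i) For $k=2$ we have $g_2^Td_1=-\lambda/4$. The denominator of (1.4) is $(1-(1+\omega)\lambda)/4$, and its numerator is

$$1-\lambda\zeta_2-\lambda/4=\zeta_2(1-(1+\omega)\lambda).$$

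So (1.4) returns $4\zeta_2$, and $\psi_2=1$. Also $d_2=2e_1+e_2+O(\kappa)$, whence $\|d_2\|\ge2$.

Let $3\le k\le m$, and assume inductively that $A_{k-1}\ge1/2$ and $\|d_{k-2}\|\ge1/2$. The equation for $B_k$ is

$$B_kA_{k-1}=\pi_k-\gamma_k\lambda\psi_{k-2}/\|d_{k-2}\|^2 .$$

Thus $\pi_k,\gamma_k,B_k=O(\kappa)$ and $A_k=1+O(\kappa)$, with constants independent of $k$ and $\kappa$. From (4.2),

$$g_k^Td_{k-1}=-\pi_k-\beta_{k-1}\gamma_k=-\lambda .$$

It follows that $\psi_k=1$ and

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+1+\lambda\beta_k,\tag{4.3}$$

which closes the induction.

The denominator of (1.4) is $1-\lambda(1+\omega+\mu\zeta_{k-1})>0$, and $g_k^Ty_{k-1}=1-\lambda\beta_k-\pi_k$ is $\beta_k$ times this number. The cap in the numerator is inactive if $\pi_k\ge-(\tau-1)\|g_k\|^2$. For $\tau>1$ this holds because $\pi_k\ge-2\kappa$. For $\tau=1$ it holds because $\zeta_{k-1}\ge1/2$ gives

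$$\pi_k\ge-2\kappa+\lambda(\mu+\omega)/2=2\kappa .$$

For $k=m+1$, the same equations give $g_{m+1}^Td_m=-\lambda$, $|\gamma_{m+1}|\le1/4$ and $B_{m+1}=1/4+O(\kappa)$. Hence

$$A_{m+1}^2\ge\tfrac14-\tfrac1{16}-\tfrac1{64}-O(\kappa)\ge\tfrac19 .$$

Since $g_{m+1}^Ty_m=0$, formula (1.4) returns zero.

(ii) For $3\le k\le m$, the inequality $\mu+\omega\le1$ gives $\pi_k-\lambda\le-\kappa/2+O(\kappa^2)<0$. So $\gamma_k>0$. By induction from (4.2),

$$e_1^Td_k\ge\beta_ke_1^Td_{k-1}\quad(k\ge3),\qquad e_2^Td_k\ge\beta_ke_2^Td_{k-1}\quad(k\ge4).$$

The starting values $e_1^Td_1$, $e_1^Td_2$, $e_2^Td_2$ and $e_2^Td_3$ are at least $1/2$. On the other hand, (4.3) gives

$$\beta_k\|d_{k-1}\|\le\|d_k\|\le\beta_k\|d_{k-1}\|\,(1+\|d_{k-1}\|^{-2}).$$

The norms grow geometrically, so the product of the last factors is bounded. This proves (ii).

(iii) For $\beta_k=1+\kappa/2$ we have $\beta_kz_{k-1}\le\rho$, so $z_k\le1$ by (4.3). For $\beta_k=1+2\kappa$, the bound $\Lambda_k^2\le2\Lambda_{k-1}^2$ gives

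$$\|d_k\|^2\ge\Lambda_k^2+2\kappa\Lambda_{k-1}^2\ge(1+\kappa)\Lambda_k^2,$$

so $z_k\ge1+\kappa/4$. The claim follows by continuity. ∎

Fix such a $\kappa\le1/10$. The iterates of a block are

$$x_1=0,\qquad x_{k+1}=x_k+t_kz_ku_k,\qquad t_k\in(1,2),\quad z_k\in Z.\tag{4.4}$$

The numbers $t_k$ and $z_k$ will be chosen in §5 and may differ between blocks. In all cases $x_{k+1}\in E_k$, $\|x_k\|\le3m$ and $e_2^Tx_{m+1}\ge cm$.

We place block $P$, for $P=1,\dots,m^2$, in $\mathbb R^n$ with $n=m^3+2$. The placement is $p\mapsto X_P+U_Pp$, where $U_P$ is a linear isometry. A *new* vector means a unit vector orthogonal to all vectors used so far. Let $X_1=0$, and let all columns of $U_1$ be new. Using $x_{m+1}$ and $g_{m+1}$ of block $P$, set

$$X_{P+1}=X_P+U_Px_{m+1},\qquad U_{P+1}e_1=-2U_Pg_{m+1}.$$

Thus the last iterate and gradient of one block are the first of the next. Let $Y_{P+1}$ be the component of $X_{P+1}$ orthogonal to $U_{P+1}e_1$. With $e'$ new, put

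$$U_{P+1}e_2=\frac1{\sqrt2}\Big(e'-\frac{Y_{P+1}}{\|Y_{P+1}\|}\Big),$$

or $U_{P+1}e_2=e'$ if $Y_{P+1}=0$. The remaining columns are new. One new vector $e_0$ is left over at the end.

**Lemma 4.2.** *For sufficiently large $m$, and for all choices in (4.4), the placed iterates have norm at most $C_0m$, where $C_0$ is a constant. If $p\in X_P+U_PE_m$ and $p'\in X_{P'}+U_{P'}E_m$ with $P'<P$, then*

$$\|p-X_P\|+\|p'-X_P\|\le C\|p-p'\|.\tag{4.5}$$

*If $P'\le P-2$, then also $\|p-p'\|\ge cm$.*

*Proof.* We show by induction that $\|X_P\|\le C_1m$ and $|X_P^TU_Pe_1|\le1$. The second bound gives $X_P^TU_Pe_2\le-\max\{0,\|X_P\|-1\}/\sqrt2$. Also $U_P^TX_P\in E_2$. Therefore

$$\|X_{P+1}\|^2\le\|X_P\|^2-cm\|X_P\|+Cm^2 .$$

With these two constants take $C_1=C/c+3$. If $\|X_P\|\ge Cm/c$, the norm does not increase. Otherwise it increases by at most $3m$. So the first bound persists.

By (4.2), the projection of $g_{m+1}$ on $E_{m-1}$ has norm $O(\rho^{-m})$. By Lemma 4.1(i), $g_{m+1}^Tu_m=O(\rho^{-m})$. Hence

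$$|X_{P+1}^TU_{P+1}e_1|=2\,|g_{m+1}^T(U_P^TX_P+x_{m+1})|\le C\rho^{-m}(C_1+3)m\le1$$

for large $m$. This completes the induction, and we may take $C_0=C_1+3$.

Let $V=U_1E_m+\dots+U_{P-1}E_m$. This subspace contains $X_P$ and $p'$, and it is orthogonal to $U_{P-1}e_{m+1}$. Write $p-X_P=U_P(p_1e_1+\tilde p)$ with $\tilde p\perp e_1$. Projection on the new vectors of block $P$ gives $\|p-p'\|\ge\|\tilde p\|/\sqrt2$. Projection on $U_{P-1}e_{m+1}$, together with $A_{m+1}\ge1/3$, gives $\|p-p'\|\ge\frac23|p_1|-\|\tilde p\|$. So $\|p-X_P\|\le C\|p-p'\|$, and (4.5) follows by the triangle inequality.

If $P'\le P-2$, apply (4.5) to $X_P$, regarded as a point of block $P-1$. This gives $\|X_P-p'\|\ge c\|X_P-X_{P-1}\|\ge cm$. The last claim now follows from (4.5). ∎

## 5. The lower bound

In this section the search satisfies (B1) and (B2), and its first trials are at most $2^qL$. The factor $L$ anticipates a final rescaling. All constants are uniform over such searches.

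Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The objective will be $f=f_0+W$, where

$$W(p)=H\,[\,1-\chi(\|p\|/m-K+1)\,].$$

Thus $W=0$ for $\|p\|\le Km$, and $W=H$ for $\|p\|\ge(K+1)m$. This term will make the level set bounded. The constant $K>C_0+1$ and the height $H>0$ are chosen below. No estimate for $f_0$ will depend on $H$.

We answer the searches in the order in which they occur. Consider search $k$ of block $P$, and measure trials and brackets by $t=\alpha\Lambda_k$. In the coordinates of the block, the trial point will be $x_k+tz_ku_k$. Put

$$w_k=\frac{\psi_k}{\Lambda_k},\qquad v_k=2\sum_{j=k}^mw_j,\qquad v_{m+1}=0 .$$

Both $w_k$ and $v_k$ are of exact order $\rho^{-k}$ for $k\le m$. Choose a constant $T\ge2$ such that $\delta Tw_k>v_k$ for all $k\le m$. At $t=0$ we report the value $v_k$ and the derivative $-w_k$. Each trial receives one of three answers.

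| Type | Value | Derivative in $t$ |
|---|---|---|
| short | $v_k-w_kt$ | $-w_k$ |
| long | $v_k\chi(t/T)$ | $v_k\chi'(t/T)/T$ |
| accepted, with $1<t<2$ | $v_{k+1}$ | $-\lambda w_k$ |

We subtract $Pv_1$ from all values in block $P$, so that consecutive blocks match. To long answers we also add the nonnegative contribution of $W$, as explained below.

A short answer satisfies (1.2), violates (1.3), and replaces $a$. A long answer violates (1.2) by the choice of $T$, and replaces $b$. An accepted answer satisfies both conditions. None of the entries in the table depends on $z_k$.

To assign the types, put

$$\nu_k=\Big\lfloor\frac k4\log_2\rho\Big\rfloor,\qquad h_k=\frac{2^{-\nu_k}}{4Qk},\qquad J=(a,b)\cap(1,2),$$

where $Q$ is a large integer constant. Trials $t\le1$ are short, and trials $t\ge2$ are long. The first $\nu_k$ trials in $(1,2)$ are rejected, as short if they lie in the left half of $J$ and as long otherwise. A later trial in $(1,2)$ is accepted if it is at distance at least $h_k$ from both ends of $J$. Otherwise it is rejected by the same rule.

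**Lemma 5.1.** *For a suitable constant $Q$, the search accepts some $t_k\in(1,2)$ after more than $\nu_k$ trials. Short trials are at most $t_k-h_k$, and long trials are at least $t_k+h_k$. There are at most $Ck$ long trials, and at most $Ck$ trials in any interval $[t,8t]$.*

*Proof.* Call a trial preliminary if it is at most $1$ and is made while $b=\infty$. By (B2), there are finitely many preliminary trials, and $O(1)$ of them in any interval $[t,8t]$.

Since $a<2$ always, $b$ is finite after at most $q+1$ other rejections. At that time $b\le C\rho^k$. By (B2), we can choose $Q$, independently of the answers, so that $Qk$ nonpreliminary rejections force $b-a<2^{-\nu_k-1}$.

However, each of the first $\nu_k$ trials in $(1,2)$ leaves at least half of $J$. Each later rejection shortens $J$ by less than $h_k$. After $Qk$ such rejections we would have

$$b-a\ge|J|\ge2^{-\nu_k}-Qkh_k=\tfrac34\,2^{-\nu_k}.$$

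So a trial is accepted earlier. The other statements follow from the rules. ∎

For $k=1,2$, the placed point $x_k$ and direction $d_k$ are known before the search. We then add the true value and derivative of $W$ to each long answer. Short and accepted trials always lie where $W$ vanishes.

For $k\ge3$, we must account for $W$ before choosing $z_k$. Fix $q+2$ disjoint closed intervals $Z_j\subset Z$ of positive length, and let

$$I_j=\{t:\ |tz-Km|\le(C_0+1)m\ \text{ for some }z\in Z_j\}.$$

Choose the constant $K$ so large that the intervals $I_j$ are disjoint and lie in $[0.9Km,1.1Km]$, and that $2+0.55Km<0.9Km$. By (B2) and $a<2$, a search makes at most $q+1$ trials in this range. Hence some $I_j$ contains no trial. Let $I_*$ be the rightmost such interval, and let $Z_*$ be the corresponding $Z_j$.

When a long trial $t$ is made, every larger trial has already been made. So we can tell at that moment whether some $I_j$ to the right of $t$ is free of trials, that is, on which side of $I_*$ the trial lies. We add $H$ to its value exactly when it lies to the right. By Lemma 4.2, these answers agree with $W$ and $\nabla W$ for every $z_k\in Z_*$.

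After the search has ended, we use the remaining freedom in $z_k$ to keep its trial points away from earlier ones. Let $S_k$ consist of $x_k$ and all trial points of search $k$, in the coordinates of the block.

**Lemma 5.2.** *The numbers $z_k\in Z_*$, for $3\le k\le m$, can be chosen successively so that*

$$\|p-p'\|\ge\Delta_k:=c\,k^{-6}\rho^{-k/4}\tag{5.1}$$

*whenever $p\in S_k$, $p'\in S_i$, $i<k$ and $p'\ne x_k$. No rejected trial point of a search $i<k$ equals $x_k$.*

*Proof.* We first arrange that

$$\|p-p'\|\ge ck^{-3}\max\{\|p-x_k\|,\|p'-x_k\|\}\tag{5.2}$$

for all $p\in S_k$ and all long trial points $p'$ of earlier searches in the block. For $k=2$, the point $p'$ lies in $E_1$. So $\|p-p'\|\ge e_2^T(p-x_2)\ge c\|p-x_2\|$, and (5.2) follows by the triangle inequality.

Let $k\ge3$. There are at most $Ck^2$ points $p'$, and their distances $r=\|p'-x_k\|$ are already fixed. We require

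$$|tz_k-r|\ge c_1k^{-3}r$$

for every such $r$ and every trial $t$ of search $k$, where $c_1\le1/2$. Only trials in $[r/4,2r]$ can violate this. For each $r$ there are at most $Ck$ of them, and each excludes an interval of values of $z_k$ of length at most $8c_1k^{-3}$. For a small constant $c_1$, the total excluded length is less than the length of any $Z_j$. Choose $z_k\in Z_*$ outside these intervals, and realize it by Lemma 4.1(iii).

Now $\|p-p'\|\ge|tz_k-r|\ge c_1k^{-3}r$. If $r<\|p-x_k\|/2$, then also $\|p-p'\|\ge\|p-x_k\|/2$. This proves (5.2).

If $p'$ is a long trial point of search $k-1$, then $\|p'-x_k\|\ge h_{k-1}$. If it comes from an earlier search, then (5.2) for search $k-1$, with $p=x_k$, gives $\|p'-x_k\|\ge ck^{-3}$. Since $h_{k-1}\ge ck^{-1}\rho^{-k/4}$, inequality (5.2) yields (5.1) in both cases.

Finally, let $p'$ be an earlier short trial point or an iterate preceding $x_k$. Lemmas 4.1(ii) and 5.1 give $e_1^T(p-p')\ge ch_k$, which again implies (5.1). ∎

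The choice of $z_k$ determines $\beta_k$, $g_k$ and $d_k$. It does not alter any number already reported, because $g_k^Td_{k-1}=-\lambda\psi_{k-1}$ and $\psi_k=1$ for every choice.

It remains to find a function that gives these answers. We use the following dimension-free form of Whitney's extension theorem.

**Lemma 5.3** (Wells [16], Le Gruyer [10]). *Let $S\subset\mathbb R^n$, $v:S\to\mathbb R$ and $G:S\to\mathbb R^n$. Suppose that, for all $p,p'\in S$,*

$$\|G(p)-G(p')\|\le M\|p-p'\|,\qquad|v(p')-v(p)-G(p)^T(p'-p)|\le M\|p-p'\|^2.\tag{5.3}$$

*Then there is a function on $\mathbb R^n$ with $5M$-Lipschitz gradient whose values and gradients on $S$ are $v$ and $G$.*

**Lemma 5.4.** *Let $v$ denote the values in the table, with $v(x_k)=v_k$, on the set $S_1\cup\dots\cup S_m$ of one block. There are vectors $G(p)\in\mathbb R^{m+1}$ that give the derivatives in the table and satisfy $G(x_k)=g_k$, $\|G(p)\|\le C$, and (5.3) with a constant $M$.*

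*Proof.* Put $\hat g_1=g_1$, $\hat g_2=g_2$, and $\hat g_j=-A_je_j-B_je_{j-1}$ for $j\ge3$. Then $\|g_j-\hat g_j\|\le C\rho^{-j}$. Choose a constant $r_0>0$ with $e_1^T(x_{j+1}-x_j)\ge5r_0$ for all $j$, and define

$$F(p)=\sum_{j=1}^{m+1}\chi\big(\|p-x_j\|/r_0\big)\,\hat g_j^Tp .$$

By Lemma 4.1(i), the products $\hat g_j^Tu_{j-1}$ and $\hat g_j^Tu_j$ are $O(\rho^{-j})$ whenever the directions belong to the block. Also $\hat g_j^Tx_{j-1}=0$ for $j\ge2$, so $\hat g_j^Tx_j=O(\rho^{-j})$. The terms of $F$ have disjoint supports. Hence $F$ and its first two derivatives are bounded by $C$, and $\nabla F(x_j)=\hat g_j$.

Consider the ray $x_k+su_k$, $s\ge0$. It misses the supports of the terms with $j<k$, because its first coordinate increases. The terms with $j\ge k+2$ vanish on it, because it lies in $E_k$. From the two remaining terms we see that $s\mapsto F(x_k+su_k)$ and its first two derivatives are $O(\rho^{-k})$, and that they vanish for $s\ge C$.

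Set $G(x_k)=g_k$. At a long point $p\in S_k$, let $G(p)$ be $\nabla F(p)$ plus the multiple of $u_k$ that gives the required derivative. At a short point do the same, starting from $\nabla F(p)+g_k-\hat g_k$.

It suffices to verify (5.3) for the residual data $(v-F,\,G-\nabla F)$. On $S_k$ these are $O(\rho^{-k})$, and they vanish when $\|p-x_k\|\ge C$. Since

$$\rho^{-k}\le C\Delta_k^2,\tag{5.4}$$

any two residuals of size $O(\rho^{-k})$ at distance at least $c\Delta_k$ satisfy (5.3).

Suppose first that $p,p'\in S_k$, and regard $x_k$ as a short point. If both points are short, or both are long, their residual values and slopes come from one function of $s$ with bounded second derivative. Their residual gradients have the same component orthogonal to $u_k$. So (5.3) holds. Otherwise the points are at distance at least $h_k\ge c\Delta_k$, and (5.4) applies.

Now let $p\in S_k$ and $p'\in S_i$, with $i<k$ and $p'\ne x_k$. If $\|p-p'\|\ge1$, then (5.3) holds because the residuals are bounded. Suppose that $\|p-p'\|<1$. If the residual at $p'$ is nonzero, then $\|p-x_i\|\le C$, and comparing first coordinates gives $k-i\le C$. So both residuals are $O(\rho^{-k})$ in any case. Relations (5.1) and (5.4) finish the proof. ∎

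We can now prove the main result.

**Theorem 5.5.** *Assume (1.5) and $(\tau,\mu,\omega)\ne(1,0,0)$. There are constants $c,R_0>0$ with the following property. For every bracketing search and all $D,\varepsilon>0$ with $R\ge R_0$, there is a pair $(f,x_1)\in\mathcal F(L,D)$, in dimension $O(R^3)$, on which the method (1.1), (1.4) performs at least $cR^3$ iterations and*

$$cR^4\ \text{ evaluations}$$

*before it meets any point, accepted or not, with $\|\nabla f\|\le\varepsilon$.*

*Proof.* Play the $m^2$ blocks as described. Transfer the data of Lemma 5.4 to $\mathbb R^n$, lowering the values of block $P$ by $Pv_1$. Consecutive blocks have the same data at their common iterate, and by Lemma 4.2 different blocks have no other common point. On the resulting finite set $S$ we have $|v|\le Cm^2$ and $\|G\|\le C$.

We check (5.3) between blocks. For nonconsecutive blocks it follows from $\|p-p'\|\ge cm$. For consecutive blocks with common iterate $X$, write

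$$\begin{aligned}
v(p')-v(p)-G(p)^T(p'-p)={}&[v(p')-v(X)-G(X)^T(p'-X)]\\
&+[v(X)-v(p)-G(p)^T(X-p)]\\
&+(G(X)-G(p))^T(p'-X).
\end{aligned}$$

Lemma 5.4 and (4.5) bound this by $C\|p-p'\|^2$. The gradient inequality follows in the same way.

Next, add $\min\{1,\operatorname{dist}(p,\mathcal X)\}\,e_0$ to each $G(p)$, where $\mathcal X$ is the set of placed iterates. Since $S\perp e_0$, this changes no answer, and (5.3) still holds with a larger constant. Finally, adjoin to $S$ all points at distance at least $m$ from it, with zero value and gradient. The bounds on $v$ and $G$ show that (5.3) again holds with a constant.

Lemma 5.3 gives an extension $f_0$ with $C$-Lipschitz gradient. Every point either was adjoined or lies within distance $m$ of the finite set. Hence $|f_0|\le C_2m^2$ everywhere. The constant $C_2$ is uniform over all possible trials, so it does not depend on $H$. We may therefore fix $H=(C_2+1)m^2$ from the outset.

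The function $f=f_0+W$ has $M_0$-Lipschitz gradient for some constant $M_0\ge1$. Its value at the starting point $0$ is zero, and it is positive for $\|p\|\ge(K+1)m$. By Lemma 4.1(i) and induction over the trials, the method applied to $f$ reproduces all the searches that we answered. It performs $m^3$ iterations and, for large $m$, at least

$$m^2\sum_{k=1}^m\nu_k\ge cm^4$$

evaluations.

At the iterates, $\|\nabla f\|\ge1/2$. Within distance $1/(4M_0)$ of an iterate, it is therefore at least $1/4$. At every other trial point, $e_0^T\nabla f\ge1/(4M_0)$, since $\nabla W(p)$ is parallel to $p$. So all evaluated gradients have norm at least $1/(4M_0)$.

To obtain the stated parameters, put

$$s=\frac{8M_0^2\varepsilon}{L},\qquad\hat f(x)=\frac{Ls^2}{M_0}f(x/s),\qquad m=\Big\lfloor\frac{D}{2(K+1)s}\Big\rfloor .$$

Formula (1.4), the Wolfe conditions, (B1) and (B2) are invariant under this change of scale. A step $\alpha$ for $\hat f$ corresponds to the step $\alpha L/M_0$ for $f$. The given search thus induces a search for $f$ whose first trials are at most $2^qL$, and we carry out the construction against that search. Then $(\hat f,0)\in\mathcal F(L,D)$, all evaluated gradients have norm at least $2\varepsilon$, and $m$ is of exact order $R$. ∎

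The construction used only $0<\delta<\sigma<1$, and not the bound $\sigma\le1/(4\tau)$. When $\tau>1$ we have $\lambda=0$, so every accepted step satisfies $g_{k+1}^Td_k=0$. Every $\beta_k$ then equals $\beta_k^{PRP}=g_k^Ty_{k-1}/\|g_{k-1}\|^2\ge0$. This gives the following consequence.

**Corollary 5.6.** *Let $0<\delta<\sigma<1$. The conclusion of Theorem 5.5 holds for every method (1.1) that takes $\beta_k=\beta_k^{PRP}$ whenever this number is nonnegative and $g_{j+1}^Td_j=0$ for all $j<k$. In particular it holds for the PRP, PRP+, Hestenes–Stiefel, Liu–Storey and Hager–Zhang [8] formulas, used with a bracketing search and without additional restart tests.*

The corollary also covers the adaptive rule (5.2) of [3], which selects $\tau_k=4$ when $l_{k-1}=0$.

## 6. Discussions

All members of the family share the bound $O(R^3)$ on the number of iterations. They differ in how close $d_k$ can come to being orthogonal to $g_k$. For HS–DY, §3 shows that the cosine of the angle between $d_k$ and $-g_k$ stays above $cR^{-4}$ until termination. For every other member, it falls below $e^{-cR}$ in a fixed fraction of the iterations of our example, and each of the corresponding searches takes order $R$ trials. These are worst-case statements with unfavorable constants, and they do not conflict with the experiments in [3].

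The lower bound is unchanged if (1.3) is replaced by the weak Wolfe condition, because short answers violate that condition too. It also applies when the bracket is updated by comparing function values, as in [14, Algorithms 3.5 and 3.6], provided that (B2) and (B3) hold. Indeed, long answers violate (1.2), while each short or accepted answer has a lower value than all previous short ones.

Our proof needs the search to be ignorant of $\|d_k\|$. It therefore does not cover the first trial $\|s_{k-1}\|/\|d_k\|$. The function depends on the search and on $\varepsilon$, its dimension grows with $R$, and no derivative beyond the Lipschitz gradient is controlled. We have not determined the evaluation cost in fixed dimension or for randomized searches, and we do not claim that the bound $O(R^3\log R)$ for HS–DY is sharp.
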